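\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}\\}{\hfill$\square$\medskip}
\newcommand{\sO}{\widetilde O}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{\bf Almost Optimal Jordan--Chevalley Decomposition and Spectral Projector Algorithms for Integer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix of $a$-bit integers. Starting from the Faddeev identity
\[ (xI-A)\,B(x)=P(x)\,I, \]
we give a deterministic algorithm that computes the semisimple and nilpotent parts of $A$ exactly in $\sO(n^{4+\varepsilon}a)$ bit operations, for any fixed $\varepsilon>0$. It needs neither an irreducible factorization of the characteristic polynomial $P$ nor fast matrix multiplication. The exponent 4 is optimal if the entries are written out in binary, since the result can have $\Omega(n^4a)$ bits. The same bounds hold for the spectral projectors of a given coprime factorization of $P$, and for integer Sylvester equations with a unique solution. The main tool computes one coefficient of a quotient modulo a factor of $P$ in time almost linear in its worst-case length, without computing the other coefficients.
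\end{abstract}

\section{Introduction}

Recall that a square rational matrix can be written in exactly one way as
\[ A=S+N,\qquad SN=NS, \]
with $S$ diagonalizable over $\mathbb C$ and $N$ nilpotent. Both matrices are rational. This is the Jordan--Chevalley (or Dunford) decomposition. In a rational Jordan basis, $S$ is the diagonal of companion blocks and $N$ consists of the identity blocks.

Parisse and Vaughan build such a basis from the comatrix (adjugate) $B(x)$ of $xI-A$. They count $O(n^5\ln n)$ operations for integers of fixed size, given the factorization of $P(x)=\det(xI-A)$. The last step of their algorithm serves to make the two parts of the normal form commute. Here we determine the exponent of the bit complexity of computing $S$ and $N$ themselves.

Throughout, $A$ is an $n\times n$ integer matrix with entries of absolute value at most $2^a$, where $a\ge1$. We write $\nu$ for the sum of the algebraic multiplicities of its multiple eigenvalues, so $\nu\le n$. We fix $\varepsilon>0$ and an exponent $2<\omega\le3$ for matrix multiplication over all fields; $\omega=3$ is allowed. Costs are bit operations on a random access machine. The notation $\sO$ hides constants and powers of logarithms of the parameters, which may depend on $\varepsilon$. A rational matrix is output entry by entry, as fractions written in binary.

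\begin{theorem}\label{th:main}
The matrices $S$ and $N$ can be computed deterministically in
\[ \sO(n^{\omega+1}a+n^3\nu^{1+\varepsilon}a) \]
bit operations, hence always in $\sO(n^{4+\varepsilon}a)$. If $\nu>0$, the entries of $N$ have numerators and a common denominator of $O(n\nu(a+\log n))$ bits.
\end{theorem}

\begin{theorem}\label{th:other}
Each of the following can be computed deterministically in $\sO(n^{4+\varepsilon}a)$ bit operations.
\begin{enumerate}
\item All the projectors of the decomposition $\Q^n=\bigoplus_l\ker F_l(A)$, given a factorization $P=F_1\cdots F_s$ into pairwise coprime, monic, nonconstant integer polynomials.
\item The solution $X$ of $XA_2-A_1X=C$, where $A_1,A_2,C$ are $n\times n$ integer matrices with entries bounded by $2^a$, and $A_1,A_2$ have no common eigenvalue.
\item The matrix $g(A)h(A)^{-1}$, where $g,h\in\Z[x]$ have degree less than $n$ and coefficients of $O(n(a+\log n))$ bits, and $h(A)$ is invertible.
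\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
Let $n\ge6$, $a\ge3$ and $2\le\nu_0\le n$. There is a matrix $A$ with $\nu\le\nu_0$ such that at least $n^2/4$ entries of $S$ are integers of $\Omega(n\nu_0a)$ bits. The outputs of problems 1 and 2 of Theorem \ref{th:other} can have $\Omega(n^4a)$ bits.
\end{theorem}

Thus the exponent is exactly 4 for the decomposition, the projectors and the Sylvester equation, whatever the exponent of matrix multiplication may be.

We first express each entry of $N$ as one coefficient of a quotient of two polynomials with short coefficients, modulo a factor of $P$ (section 2). In the worst case this coefficient has about $n^2a$ bits and the whole quotient about $n^3a$ bits. We then show how to obtain the coefficient alone in $\sO(n^{2+\varepsilon}a)$ operations (section 3). The three theorems are proved in section 4.

The classical method is Chevalley's Newton iteration (see e.g.\ Couty--Esterle--Zarouf, and Bossoney--Troyanov for a recent treatment by polynomial identities). Polynomial time is known (Babai et al.). One can also go through a normal form. Giesbrecht--Storjohann obtain a Frobenius transformation in expected time $\sO(n^5a+n^4a^2)$, and Dey et al.\ obtain an approximate Jordan basis in expected time $\sO(n^{\omega+3}a+n^4a^2)$ at fixed accuracy.

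The best bounds that we can derive from existing tools come from writing $S$ as a polynomial in $A$ with coefficients of $\sO(n^2a)$ bits. Evaluating it modulo primes, as in Giesbrecht, costs $\sO(n^{\omega+2}a)$. This has exponent $4.25$ even with the bound $\omega\le9/4$ announced in characteristic zero (OpenAI). A rectangular product, $n^2\times n$ by $n\times n$, may be used instead, but it would reach exponent 4 only if that product could be done in almost linear time, which is not known.

The closest work to section 3 is that of Villard. He computes the last invariant factor of a bivariate Sylvester matrix over a finite field in almost linear time, using the power projection of Kedlaya--Umans. Over the integers, carries destroy the linearity on which power projection depends. We use the high-order residues of Storjohann (2005) and Pauderis--Storjohann. The new point is that {\em unreduced products} of a few residues give exact digits (Lemma \ref{le:digits}), whatever the conditioning of the problem.

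\section{The decomposition from the comatrix}

\subsection{A simplified case}
Let $F$ be monic of degree $r\ge1$. We write $t_F(u)$ for the coefficient of $x^{r-1}$ in the remainder $u\rem F$. If $G$ is coprime to $F$, then $t_F(u/G)$ is defined with the inverse of $G$ modulo $F$. Since $t_F(u)$ is also the coefficient of $x^{-1}$ in the expansion of $u/F$ at infinity, we have over any commutative ring
\begin{equation}\label{eq:series}
\frac{u\rem F}{F}=\sum_{i\ge0}t_F(x^iu)\,x^{-i-1}.
\end{equation}

Consider first a polynomial $u(A)$ in the matrix. The Faddeev identity gives $xB\equiv AB \pmod P$, hence $uB\equiv u(A)B\pmod P$. The leading term of $B$ is $x^{n-1}I$, so
\begin{equation}\label{eq:cauchy}
u(A)_{ij}=t_P(uB_{ij}).
\end{equation}
This is the algebraic form of Cauchy's formula. The polynomial $u$ that gives $N$ has coefficients too long for our purpose, and we will replace it by a fraction.

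\subsection{Sizes}
Let $\|u\|$ be the sum of the absolute values of the coefficients of $u$, so that $\|uv\|\le\|u\|\|v\|$. Put
\[ \rho=n2^a,\qquad \beta=\lceil\log_2(1+2\rho)\rceil=O(a+\log n). \]
The eigenvalues of $A$ have modulus at most $\rho$. Every monic divisor of $P$ in $\mathbb C[x]$ therefore has norm at most $2^{n\beta}$. So does every entry of $B$, because the norms in a row of $xI-A$ add up to at most $1+\rho$.

\begin{lemma}\label{le:rem}
If $F$ is monic with roots of modulus at most $\rho$, and $\deg u\le k$, then $\|u\rem F\|\le2^{k\beta}\|u\|$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_r$ be the roots, with repetitions. By Newton's interpolation formula, $x^k\rem F$ is a combination of the products $(x-\lambda_1)\cdots(x-\lambda_i)$ with $i\le\min(k,r-1)$. The $i$-th coefficient is the sum of the $\binom ki$ monomials of degree $k-i$ in $\lambda_1,\dots,\lambda_{i+1}$. Hence
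\[ \|x^k\rem F\|\le\sum_i\binom ki\rho^{k-i}(1+\rho)^i\le(1+2\rho)^k, \]
and the lemma follows by linearity.
\end{proof}

We use without comment the softly linear algorithms for products, remainders, gcds, multipoint evaluation, multimodular reduction, Chinese remaindering and rational reconstruction (see von zur Gathen--Gerhard). For gcds this refers to integers and to polynomials over a finite field. An integer remainder by a monic polynomial is computed modulo a power of 2 larger than twice its known bound.

\subsection{Projectors and the nilpotent part}
\begin{lemma}\label{le:proj}
Let $P=F\bar F$, where $F,\bar F\in\Z[x]$ are monic and coprime and $F\neq1$. Let $E$ be the projector on $\ker F(A)$ along $\ker\bar F(A)$. For every $c\in\Q[x]$,
\[ (c(A)E)_{ij}=t_F(cB_{ij}/\bar F). \]
\end{lemma}
\begin{proof}
Let $v$ be an inverse of $\bar F$ modulo $F$, so that $E=(\bar Fv)(A)$. For any $w$ we have $(\bar Fw)\rem P=\bar F\cdot(w\rem F)$, hence $t_P(\bar Fw)=t_F(w)$. Now apply (\ref{eq:cauchy}) to $u=\bar Fvc$.
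\end{proof}

If $\nu=0$ then $N=0$. Otherwise let $\lambda$ run over the distinct multiple eigenvalues, with multiplicities $n_\lambda\ge2$, and put
\begin{equation}\label{eq:gh}
F=\prod_\lambda(x-\lambda)^{n_\lambda},\quad
F_\lambda=\frac F{(x-\lambda)^{n_\lambda}},\quad
h=\sum_\lambda F_\lambda,\quad
g=\sum_\lambda(x-\lambda)F_\lambda .
\end{equation}
Keeping a denominator to avoid long interpolation coefficients is an idea that goes back to Kronecker's parametrizations.

\begin{theorem}\label{th:formula}
The polynomials $g$ and $h$ have integer coefficients, degree less than $\nu=\deg F$, and norm at most $n2^{n\beta}$. With $\bar F=P/F$, the product $h\bar F$ is coprime to $F$, and
\begin{equation}\label{eq:N}
N_{ij}=t_F\left(\frac{g\,B_{ij}}{h\,\bar F}\right).
\end{equation}
\end{theorem}
\begin{proof}
The coefficients of $F$, $g$ and $h$ are algebraic integers. They are Galois invariant, since conjugate eigenvalues have equal multiplicities, so they are integers. Each term of $g$ and $h$ is a monic proper divisor of $F$, which gives the degrees and the norms.

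Modulo $(x-\lambda)^{n_\lambda}$ we have $h\equiv F_\lambda$, which is invertible, and $g\equiv(x-\lambda)F_\lambda$. So $h$ is coprime to $F$, as is $\bar F$, and a polynomial $c\equiv g/h\pmod F$ satisfies $c\equiv x-\lambda$ modulo $(x-\lambda)^{n_\lambda}$.

Thus $c(A)E$ acts as $A-\lambda I$ on the characteristic space of each multiple eigenvalue $\lambda$, and as zero on that of each simple eigenvalue. The same is true of $N$. Lemma \ref{le:proj} now gives (\ref{eq:N}).
\end{proof}

\subsection{Computing the comatrix}
Faddeev's recurrence takes $n$ matrix products, which is too many here. We use instead the following result (Storjohann 2001; Neiger--Pernet--Villard, Corollary 5.2): over any field, the Frobenius form and a transformation matrix can be computed deterministically in $\sO(n^\omega)$ field operations. Applied modulo $O(n\beta)$ small primes, it gives $P$ in $\sO(n^{\omega+1}a)$ bit operations.

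For $F=P$, the next lemma also follows from the inversion algorithm of Zhou--Labahn--Storjohann.

\begin{lemma}\label{le:comatrix}
Given a monic divisor $F\in\Z[x]$ of $P$ of degree $r\ge1$, the matrix $B\rem F$ can be computed deterministically in $\sO(n^{\omega+1}a+n^3ra)$ bit operations.
\end{lemma}
\begin{proof}
By Lemma \ref{le:rem}, the coefficients have $O(n\beta)$ bits. By Chinese remaindering it is enough to solve the problem over a prime field $K$ in $\sO(n^\omega+n^2r)$ operations.

Compute $T$ such that $T^{-1}AT$ is multiplication by $x$ on $\bigoplus_lK[x]/(f_l)$, where $\prod_lf_l=P$. Column $j$ of $T^{-1}$ is a tuple of polynomials $(v_{jl})_l$. Row $i$ of $T$ is a tuple of linear forms. By (\ref{eq:series}) these can be written $w\mapsto t_{f_l}(u_{il}w)$, and each $u_{il}$ is found by one polynomial product. Summing $\sum_kA^kx^{-k-1}$ with (\ref{eq:series}), we get
\[ \frac{B_{ij}}P=\sum_l\frac{u_{il}v_{jl}\rem f_l}{f_l}. \]
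Write $P/(Ff_l)=w_l/\varphi_l$ in lowest terms, with $\varphi_l$ monic. Multiplying by the polynomial $P/F$ and discarding polynomial parts gives
\begin{equation}\label{eq:BF}
\frac{B_{ij}\rem F}F=\sum_l\frac{w_lu_{il}v_{jl}\rem\varphi_l}{\varphi_l}.
\end{equation}

We claim that $\prod_l\varphi_l$ divides $F$. Suppose an irreducible polynomial has exponent $e_l$ in $f_l$ and exponent $e$ in $P/F$. Its exponent in $\prod_l\varphi_l$ is $\sum_l\max(0,e_l-e)$. This is at most $(\sum_le_l)-e$, its exponent in $F$.

All the $\varphi_l$, $w_l\rem\varphi_l$, $u_{il}\rem\varphi_l$ and $v_{jl}\rem\varphi_l$ are obtained in $\sO(n^2)$ operations. We drop the terms with $\varphi_l=1$. The remaining denominators in (\ref{eq:BF}) have total degree at most $r$, so a binary tree of additions gives each entry in $\sO(r)$ operations.
\end{proof}

\subsection{Example}
The first test matrix of Parisse and Vaughan has $P=(x-2)^2(x-1)$. Here $F=(x-2)^2$, $\bar F=x-1$, $h=1$ and $g=x-2$, so (\ref{eq:N}) reads $N=B(2)$:
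\[ A=\begin{pmatrix}3&-1&1\\2&0&1\\1&-1&2\end{pmatrix},\quad
N=\begin{pmatrix}1&-1&1\\1&-1&1\\0&0&0\end{pmatrix},\quad
S=\begin{pmatrix}2&0&0\\1&1&0\\1&-1&2\end{pmatrix}. \]

\section{One coefficient of a quotient}

In this section there is no matrix. The number $\rho$ is any bound on the roots, and $\beta\ge1$ is an integer with $1+2\rho\le2^\beta$. This is all that Lemma \ref{le:rem} uses.

\begin{theorem}\label{th:scalar}
Let $F\in\Z[x]$ be monic of degree $r\ge1$, with roots of modulus at most $\rho$, and let $\tau\ge2r\beta$ be an integer. Let $b,G\in\Z[x]$ have degree less than $r$ and norm at most $2^\tau$, with $G$ coprime to $F$. Put $z=t_F(b/G)$, and let $\Delta$ be the determinant of multiplication by $G$ modulo $F$.
\begin{enumerate}
\item The numbers $\Delta$ and $\Delta z$ are integers of absolute value at most $2^{2r\tau}$.
\item A prime $p\nmid\Delta$ of $O(\log(r\tau))$ bits can be found deterministically in $\sO(r^2\tau)$ bit operations. It does not depend on $b$.
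\item Given such a prime, $z$ can be computed deterministically in $\sO(r^{1+\varepsilon}\tau)$ bit operations.
\end{enumerate}
\end{theorem}

Put $H=2^\tau$ and $\mathcal O=\Z[x]/(F)$, and represent the elements of $\mathcal O$ by their remainders. Let $|u|_*$ be the operator norm of multiplication by $u$ with respect to $\|\cdot\|$, that is, $\max_{i<r}\|x^iu\rem F\|$. Then, using Lemma \ref{le:rem} for the last inequality,
\[ |1|_*=1,\qquad |uv|_*\le|u|_*|v|_*,\qquad |t_F(u)|\le\|u\|\le|u|_*\le H\|u\|. \]
In particular $|b|_*$ and $|G|_*$ are at most $H^2$. Note also that $H\ge\max(4,r)$.

Part 1 follows from Cramer's rule and Hadamard's inequality, since all columns involved have norm at most $H^2$. As $\Delta\ne0$, one of the first $2r\tau+1$ primes does not divide it. We recognize such a prime by testing whether $F$ and $G$ are coprime modulo $p$. This proves part 2.

For part 3, fix an integer $m\ge3/\varepsilon$ and put
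\[ d=\lceil(r+1)^{1/m}\rceil,\qquad q=\text{the least power of $p$ such that } q\ge H^{5md}. \]
Then $d\ge2$, $r<d^m=O(r)$, $q\ge H^{10}$ and $\log q=O(d\tau)$. We will find $r$ digits of $z$ in base $q$ while knowing $1/G$ only modulo $q^2$.

\subsection{Residues}
We call $R\in\mathcal O$ a {\em residue of order $k$} if there is $Y\in\mathcal O$ such that
\begin{equation}\label{eq:res}
1=GY+q^kR .
\end{equation}
The element $Y$ is then unique. It occurs only in the proofs and is never computed. The {\em weight} of the residue is $|R|_*+q^{-k}|Y|_*$. For example, 1 is a residue of order 0 and weight 1.

\begin{lemma}\label{le:res}
Let $R$ be a residue of order $k$ and weight at most $W$.
\begin{enumerate}
\item If $R'$ is a residue of order $k'$ and weight at most $W'$, where $W'\ge1$, then $RR'$ is a residue of order $k+k'$ and weight at most $WW'$.
\item Let $Z\equiv R/G\pmod q$ have its coefficients in $[0,q)$. If $W\le q$, then $(R-GZ)/q$ is a residue of order $k+1$ and weight at most $H^5$.
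\end{enumerate}
\end{lemma}
\begin{proof}
For the product, we have $1=G(Y+q^kRY')+q^{k+k'}RR'$. The weight is at most
\[ |R|_*\bigl(|R'|_*+q^{-k'}|Y'|_*\bigr)+q^{-k}|Y|_*\le WW'. \]
For the second part, we have $1=G(Y+q^kZ)+q^{k+1}\cdot(R-GZ)/q$ and $|Z|_*\le Hrq\le H^2q$. The weight is at most
\[ \frac Wq+(|G|_*+1)\frac{|Z|_*}q\le1+(H^2+1)H^2\le H^5 . \]
\end{proof}

The second operation is one step of Dixon's lifting. As in Pauderis--Storjohann, we apply it after each product. Since $q\ge H^{10}$, this takes us from order $k$ to order $2k+1$, or to order $k+1$, while the weight stays at most $H^5$. Starting from order 0, we obtain in $O(\log(2r))$ steps residues
\[ R_0,\dots,R_{m-1}\quad\text{of orders}\quad 1,d,\dots,d^{m-1}, \]
all of weight at most $H^5$.

\subsection{Digits}
For $0\le k\le r$, write $k=\sum_{j<m}k_jd^j$ with $0\le k_j<d$, and put
\[ \Pi_k=R_0^{k_0}\cdots R_{m-1}^{k_{m-1}},\qquad z_k=t_F(b\,\Pi_k/G). \]
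We do not apply the second operation of Lemma \ref{le:res} to these products, since it would destroy their multiplicative structure. The denominator of $z_k$ divides $\Delta$, so $z_k$ can be reduced modulo powers of $q$.

\begin{lemma}\label{le:digits}
For $0\le k<r$, the number $\delta_k=z_k-qz_{k+1}$ is an integer with $|\delta_k|<q^2/2$. Moreover
\[ z\equiv\sum_{k<r}\delta_kq^k\pmod{q^r}. \]
\end{lemma}
\begin{proof}
The product $\Pi_k$ has at most $md-1$ factors. By Lemma \ref{le:res} it is a residue of order $k$ and weight at most $H^{5md-5}\le qH^{-5}$. Let $Y_k$ be its cofactor in (\ref{eq:res}), and let $y_k=t_F(bY_k)\in\Z$. Multiplying (\ref{eq:res}) by $b/G$ and applying $t_F$, we find
\[ z=y_k+q^kz_k,\qquad |y_k|\le|b|_*|Y_k|_*\le q^{k+1}H^{-3}. \]
Comparing the equations for $k$ and $k+1$ gives
\[ \delta_k=z_k-qz_{k+1}=\frac{y_{k+1}-y_k}{q^k}. \]
The denominator of $\delta_k$ divides both $\Delta$ and $q^k$, so it is 1. Also $|\delta_k|\le(q^2+q)H^{-3}<q^2/2$. Finally $y_0=0$, so the sum in the statement equals $y_r$, which is $z-q^rz_r$.
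\end{proof}

The values $z_k\bmod q^2$ therefore determine every $\delta_k$ exactly. These values are the images of the products $\Pi_k$ under a single linear form.

\subsection{Power products}
The next lemma is the transposed multimodular method of Kedlaya--Umans. We include a proof for the case we need.

\begin{lemma}\label{le:KU}
Let $m$ be fixed and $D=mdr$. Let $R_0,\dots,R_{m-1}\in\Z[x]$ have degree less than $r$, and let $L$ be the linear form given by integers $\sigma_i=L(x^i)$, $0\le i<D$. Suppose that these data and the $d^m$ integers
\[ L(R_0^{k_0}\cdots R_{m-1}^{k_{m-1}}),\qquad 0\le k_j<d, \]
are smaller than a given bound $2^\kappa$ in absolute value, the products being taken in $\Z[x]$. Then these integers can be computed deterministically in $\sO(d^2(r+d^m)\kappa)$ bit operations.
\end{lemma}
\begin{proof}
It is enough to compute them modulo each of the first $\kappa+1$ primes $\pi>D$, in $\sO(d^2(r+d^m))$ operations per prime. These primes have $O(\log(D+\kappa))$ bits.

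Work modulo $\pi$. Let $\Phi=\prod_{v=0}^{D-1}(x-v)$, let $U$ be the polynomial part of $\Phi\sum_{i<D}\sigma_ix^{-i-1}$, and let $\gamma_v=U(v)/\Phi'(v)$. The partial fraction expansion of $U/\Phi$ shows that $L(u)=\sum_v\gamma_vu(v)$ whenever $\deg u<D$. The $\gamma_v$ and the values $\alpha_{vj}=R_j(v)$ cost $\sO(D)$. It remains to compute the sums
\begin{equation}\label{eq:moments}
\sum_{v<D}\gamma_v\,\alpha_{v,0}^{k_0}\cdots\alpha_{v,m-1}^{k_{m-1}} .
\end{equation}

Lift the $\gamma_v$ and $\alpha_{vj}$ to integers in $[0,\pi)$. The sums become integers in $[0,\pi^{md+1})$. By Chebyshev's estimate, they are determined by their values modulo the primes $\ell\le\Lambda$, for some $\Lambda=O(d\log\pi)$ with $\Lambda\ge d$.

For each such $\ell$, make a table indexed by $\mathbb F_\ell^m$, and add each $\gamma_v$ into the cell $(\alpha_{v,0},\dots,\alpha_{v,m-1})\bmod\ell$. Then apply the $d\times\ell$ matrix $(\alpha^k)_{k<d,\,\alpha\in\mathbb F_\ell}$, with $0^0=1$, along each of the $m$ directions of the table. This gives all the sums (\ref{eq:moments}) modulo $\ell$ in $\sO(D+\Lambda^{m+1})$ operations.

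The total over all $\ell$, with Chinese remaindering, is $\sO(\Lambda D+\Lambda^{m+2})=\sO(d^2r+d^{m+2})$.
\end{proof}

\subsection{Algorithm}
\begin{enumerate}
\item Invert $G$ in $\mathcal O/p\mathcal O$, and lift the inverse modulo $q^2$ by Newton iteration.
\item Compute the residues $R_0,\dots,R_{m-1}$.
\item Compute $\sigma_i=t_F(x^ib/G)\bmod q^2$ in $[0,q^2)$ for $i<D$, by expanding the series (\ref{eq:series}) with $u\equiv b/G$.
\item Apply Lemma \ref{le:KU}. By linearity, its results are congruent to the $z_k$ modulo $q^2$.
\item Take for $\delta_k$ the representative of $z_k-qz_{k+1}$ modulo $q^2$ of least absolute value. Recover $z$ from $\sum_{k<r}\delta_kq^k$ by rational reconstruction modulo $q^r$.
\end{enumerate}
The last step is correct by Lemma \ref{le:digits}, since the numerator and denominator of $z$ are at most $H^{2r}$ in absolute value and $q^r\ge H^{10r}>2H^{4r}$.

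\subsection{Complexity}
Steps 1, 2 and 5 cost $\sO(r\log q)=\sO(dr\tau)$. Step 3 costs $\sO(D\log q)=\sO(d^2r\tau)$.

In step 4 we have $\|R_j\|\le H^5$, so the results are smaller than $q^2H^{5md}\le q^3$ in absolute value. We may therefore take $\kappa=O(d\tau)$. Since $d^m=O(r)$, the cost is
\[ \sO(d^3r\tau)=\sO(r^{1+3/m}\tau). \]
As $3/m\le\varepsilon$, this completes the proof of Theorem \ref{th:scalar}.

\subsection{Example}
Take $F=x^2-2$, $G=3+x$ and $b=1$, so that $\Delta=7$ and $z=-1/7$. To show the mechanism with short numbers we use $q=10$, which is coprime to $\Delta$, instead of the prescribed value. In $\mathcal O$ we have $1=G\cdot(-1-3x)+10(1+x)$, so $1+x$ is a residue of order 1.
\[ \begin{array}{c|ccccc}
k&0&1&2&3&4\\ \hline
(1+x)^k&1&1+x&3+2x&7+5x&17+12x\\
z_k\bmod100&57&86&29&44&17\\
\delta_k&-3&-4&-11&-26&
\end{array} \]
The digits give $-27143$, and indeed $7\cdot(-27143)\equiv-1\pmod{10^4}$. The next digit is $-63$, which is no longer the least representative modulo 100. This growth is the reason for using $m$ residues with small exponents rather than the powers of a single one.

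\section{The matrix algorithms}

\subsection{The Jordan--Chevalley decomposition}
\subsubsection{Algorithm}
\begin{enumerate}
\item Compute $P$ and its squarefree decomposition $P=\prod_eQ_e^e$. Put $\bar F=Q_1$ and $F=P/Q_1$. If $F=1$, return $S=A$ and $N=0$.
\item Compute the polynomials $g$ and $h$ of (\ref{eq:gh}).
\item Compute $B\rem F$, then $G=h\bar F\rem F$ and all $b_{ij}=gB_{ij}\rem F$.
\item Find a prime $p$ for the pair $F,G$, and compute every $N_{ij}=t_F(b_{ij}/G)$ by Theorem \ref{th:scalar}. Return $N$ and $S=A-N$.
\end{enumerate}
The result is correct by Theorem \ref{th:formula}.

\subsubsection{Complexity}
In step 1, $P$ costs $\sO(n^{\omega+1}a)$. Put $P_0=P$ and $P_{e+1}=\gcd(P_e,P_e')$, so that $Q_e=P_{e-1}P_{e+1}/P_e^2$. At most $\nu+1$ gcds are needed, and each is a monic divisor of $P$.

The degree of $P_{e+1}$ is the corank of multiplication by $P_e'$ modulo $P_e$. Modulo a prime this corank can only increase, and only if the prime divides a fixed nonzero minor of $O(n^2\beta)$ bits. We therefore compute the gcd modulo $O(n^2\beta)$ small primes, keep those of least degree, and apply Chinese remaindering. This costs $\sO(n^3a)$ per gcd.

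For step 2, we have
\[ \frac hF=\sum_{e\ge2}\ \sum_{Q_e(\lambda)=0}\frac1{(x-\lambda)^e}
=\sum_{e\ge2}\sum_{k\ge0}\binom{k+e-1}k\Bigl(\sum_{Q_e(\lambda)=0}\lambda^k\Bigr)x^{-k-e}. \]
The series for $g/F$ is the same, with $e-1$ in place of $e$ in the binomial coefficient and in the exponent. The terms down to $x^{-\nu}$ determine $g$ and $h$, and Newton's identities give the power sums. This takes $O(\nu^2)$ operations on integers of $O(n\beta)$ bits.

Step 3 costs $\sO(n^{\omega+1}a+n^3\nu a)$ by Lemma \ref{le:comatrix}. By Lemma \ref{le:rem}, the norms of $G$ and of the $b_{ij}$ are at most $2^{2n\beta}\cdot n2^{n\beta}\cdot2^{n\beta}\le2^{5n\beta}$.

In step 4 we can thus apply Theorem \ref{th:scalar} with $r=\nu$ and $\tau=5n\beta$. The prime is found once, in $\sO(\nu^2na)$ operations. Each of the $n^2$ entries then costs $\sO(\nu^{1+\varepsilon}na)$. The common denominator $\Delta$ and the numerators have $O(n\nu\beta)$ bits. This proves Theorem \ref{th:main}.

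\medskip\noindent{\bf Remark}\\
If $A$ is invertible, its unipotent part $I+S^{-1}N$ has the same cost. To get $S^{-1}N$, replace $h$ in (\ref{eq:N}) by $xh-g=\sum_\lambda\lambda F_\lambda$.

\subsection{From projectors to Sylvester equations}
We now prove Theorem \ref{th:other}. Lemma \ref{le:comatrix} with $F=P$ gives $B$ in $\sO(n^4a)$ operations.

For problem 1, let $r_l=\deg F_l$ and $\tau=5n\beta$. A remainder tree modulo $2^{\tau+2}$ gives all the $B_{ij}\rem F_l$ in $\sO(n\tau)$ operations per entry of $B$. By Lemma \ref{le:proj}, the $l$-th projector has entries $t_{F_l}(B_{ij}/G_l)$, where $G_l=(P/F_l)\rem F_l$. All these remainders have norm at most $2^\tau$. By Theorem \ref{th:scalar}, the total cost is
\[ \sO\Bigl(n^4a+\sum_l\bigl(r_l^2+n^2r_l^{1+\varepsilon}\bigr)\tau\Bigr)=\sO(n^{4+\varepsilon}a). \]

For problem 2, consider the matrices
\begin{equation}\label{eq:block}
A=\begin{pmatrix}A_1&C\\0&A_2\end{pmatrix},\qquad
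E=\begin{pmatrix}0&X\\0&I\end{pmatrix}.
\end{equation}
The equation $XA_2-A_1X=C$ says that the image of $E$ is stable under $A$, which acts on it as $A_2$. On the kernel of $E$ it acts as $A_1$. So $E$ is one of the two projectors of the coprime factorization $P=\det(xI-A_1)\det(xI-A_2)$. We compute these two factors and apply problem 1.

For problem 3, formula (\ref{eq:cauchy}) shows that the entries are $t_P(gB_{ij}/h)$. We reduce the numerators modulo $P$ and apply Theorem \ref{th:scalar} with $r=n$ and $\tau=O(n\beta)$.

\subsection{Worst-case matrices}
We finally prove Theorem \ref{th:lower}. Put
\[ e=\min(\nu_0,\lfloor n/2\rfloor),\qquad k=n-e,\qquad c=2^{\lfloor(a-1)/2\rfloor}. \]
Then $e\ge\max(2,\nu_0/3)$, $k\ge n/2\ge3$, $c\ge2$ and $c^2+1\le2^a$. Let $J_e$ be the $e\times e$ matrix with ones just above the diagonal and zeros elsewhere. In (\ref{eq:block}) take
\[ A_1=J_e,\qquad A_2=M=(I-cJ_k)^T(I-cJ_k), \]
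and let $C$ be the $e\times k$ matrix whose only nonzero entry is a 1 in position $(e,1)$. The matrix $A$ is tridiagonal, with entries bounded by $c^2+1$.

The matrix $M$ is symmetric and tridiagonal, with nonzero entries next to the diagonal and determinant 1. Its eigenvalues are therefore simple and nonzero. Hence $\nu=e$, and
\[ X=\sum_{l<e}J_e^{\,l}\,C\,M^{-l-1},\qquad S=AE=\begin{pmatrix}0&XM\\0&M\end{pmatrix}. \]
Row $e-l$ of $X$ is the first row of $M^{-l-1}$, and row $e-l$ of $XM$ is the first row of $M^{-l}$.

The entries of $M^{-1}$ are the positive integers
\[ (M^{-1})_{ij}=\sum_{v=\max(i,j)}^kc^{2v-i-j}. \]
Those of its first row are at least $c^{k-1}$. Hence, for $l\ge1$ and all $j$,
\[ (M^{-l})_{1j}\ge\bigl((M^{-1})_{11}\bigr)^{l-1}(M^{-1})_{1j}\ge c^{\,l(k-1)}. \]
So $X$, $E$ and $S$ each have $\Omega(e^2k^2a)$ bits, which is $\Omega(n^4a)$ when $\nu_0=n$. For a Sylvester equation with square blocks of order $n$, use the same construction with $e=k=n$.

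To obtain the statement for every $\nu_0$, let $V$ be the matrix that adds the first row to each of the last $k$ rows. Right multiplication by $V^{-1}$ subtracts the last $k$ columns from the first one. The first row of $A$ is $(0,1,0,\dots,0)$, its first column is zero, and the row sums of $M$ are at most $c^2+1$ in absolute value. Thus $VAV^{-1}$ still has entries bounded by $2^a$.

Its semisimple part is $VSV^{-1}$. The lower right block of this matrix is $M$ with the first row of $M^{-(e-1)}$ added to every row. These $k^2\ge n^2/4$ integers are all at least
\[ c^{(e-1)(k-1)}-c\ \ge\ c^{(e-1)(k-1)-1}, \]
so they have $\Omega(n\nu_0a)$ bits.

\subsection{Limits of the method}
The optimality is a worst-case statement about explicit output. It does not apply to implicit representations such as (\ref{eq:N}). In terms of $\nu$, the upper and lower bounds agree up to $\nu^\varepsilon$ and logarithmic factors when $\nu\ge n^{\omega-2}$. For smaller $\nu$ the term $n^{\omega+1}a$ leaves a gap.

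The factor $\nu^\varepsilon$ comes from the choice of $d$ needed for Lemma \ref{le:KU}, and we do not know whether it can be replaced by logarithms. The hidden factors grow quickly as $\varepsilon$ decreases. The algorithm has not been implemented, and we make no claim about its speed in practice.

\section{References}
\begin{itemize}
\item L. Babai, R. Beals, J.-Y. Cai, G. Ivanyos, E. M. Luks. Multiplicative equations over commuting matrices. Proc. SODA 1996, 498--507.
\item S. Bossoney, M. Troyanov. A direct polynomial approach to spectral decomposition. arXiv:2607.20218, 2026.
\item D. Couty, J. Esterle, R. Zarouf. D\'ecomposition effective de Jordan--Chevalley. Gazette des Math\'ematiciens 129, 29--49, 2011.
\item P. Dey, R. Kannan, N. Ryder, N. Srivastava. Bit complexity of Jordan normal form and polynomial spectral factorization. Proc. ITCS 2023; arXiv:2109.13956.
\item J. D. Dixon. Exact solution of linear equations using $p$-adic expansions. Numerische Mathematik 40, 137--141, 1982.
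\item J. von zur Gathen, J. Gerhard. Modern Computer Algebra, third edition. Cambridge University Press, 2013.
\item M. Giesbrecht. Nearly optimal algorithms for canonical matrix forms. SIAM Journal on Computing 24, 948--969, 1995.
\item M. Giesbrecht, A. Storjohann. Computing rational forms of integer matrices. Journal of Symbolic Computation 34, 157--172, 2002.
\item K. S. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. SIAM Journal on Computing 40, 1767--1802, 2011.
\item V. Neiger, C. Pernet, G. Villard. Computing Krylov iterates in the time of matrix multiplication. Proc. ISSAC 2024; arXiv:2402.07345.
\item OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\item B. Parisse, M. Vaughan. Jordan normal and rational normal form algorithms. arXiv:cs/0412005, 2004.
\item C. Pauderis, A. Storjohann. Deterministic unimodularity certification. Proc. ISSAC 2012, 281--288.
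\item A. Storjohann. Deterministic computation of the Frobenius form. Proc. FOCS 2001, 368--377.
\item A. Storjohann. The shifted number system for fast linear algebra on integer matrices. Journal of Complexity 21, 609--650, 2005.
\item G. Villard. Elimination ideal and bivariate resultant over finite fields. Proc. ISSAC 2023, 526--534.
\item W. Zhou, G. Labahn, A. Storjohann. A deterministic algorithm for inverting a polynomial matrix. Journal of Complexity 31, 162--173, 2015.
\end{itemize}

\end{document}
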